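# Exponential Gains and Losses from Memory in Nonmonotone Trust Region Algorithms for LC¹ Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonmonotone trust region algorithm with memory $M$ compares a trial value with the largest of the last $M+1$ function values. We prove that changing $M$ by one can change the number of iterations exponentially, in either direction. The examples are badly conditioned, strongly convex piecewise quadratic functions of polynomial bit size, with prescribed starting points. We run the algorithm of Zhou and Xu with exact subproblem solutions and initial radius at least 1. For every $M\ge1$ and large $n$, it solves one example in $n+M+1$ iterations with memory $M$, whereas every choice of radii needs $2^n$ iterations with smaller memory. On a second example, it takes polynomially many iterations with memory below $M$ and at least $2^n$ otherwise. On a third, every choice of radii needs $2^n$ steps, even without any acceptance test. The first and third lower bounds also cover regularized Newton steps and varying norms of bounded distortion.

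**Key Words:** LC¹ optimization, trust region, nonmonotone technique, lower bound

## 1. Introduction

We study the problem

$$(P)\qquad \min_x f(x),\tag{1.1}$$

for an LC¹ function $f$, that is, a differentiable function with locally Lipschitz gradient.

Sun, de Sampaio and Yuan [16] gave a trust region algorithm for (P) based on the second order Dini derivative. Zhou and Xu [18] added the nonmonotone technique of [10] (see also [5]) and studied global convergence. Their convergence statement is the same for every memory $M$, including the monotone case $M=0$. It therefore leaves open what the memory achieves.

Nonmonotone rules can avoid the Maratos effect [14], and they admit worst-case upper bounds of the same order as monotone rules [4, 9]. For strongly convex LC¹ functions, regularized semismooth Newton methods have global linear rates that depend on the condition number [2]. For piecewise quadratic functions, finite termination is known for Newton methods with line search [13, 15]. None of these results compares a nonmonotone method with the best possible monotone one.

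We make this comparison at every memory length, on strongly convex piecewise quadratic functions with prescribed starting points. Algorithm NTR of [18] is run with exact subproblem solutions and $\Delta_0\ge1$.

1. **One more stored value can give an exponential gain** (Theorem 4.1). NTR with memory $M$ takes a linear number of iterations, while every trust region sequence with memory $M-1$ takes exponentially many. The competing radii may be chosen with full knowledge of $f$.
2. **No acceptance rule gives a polynomial method** (Theorem 5.2). An exponential lower bound holds for all radii, even when the function values may increase arbitrarily. The problems themselves are solvable in polynomial time [12].
3. **One more stored value can also cause an exponential loss** (Theorem 5.3). Hence no memory length in NTR dominates another.

The closest earlier results known to us concern other methods. They are the Klee–Minty cube [11], exponentially long regularization paths [8], the lower bound for log-barrier methods [1], and bounds for active-set methods under all pivot rules [3, 6]. We borrow two familiar ideas: repeated folding by a tent map (see [17]), and counters whose digits can be reset (see [7]). A long solution path is not enough here, because Newton steps can jump over it (Corollary 4.2). The main construction makes such jumps useless while keeping $f$ convex.

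## 2. Algorithm and Basic Assumptions

An *instance* is a rational starting point $x_0$ together with a function

$$f(x)=\tfrac12\sum_{j\in J_1}\omega_j\rho_j(x)^2+\tfrac12\sum_{j\in J_2}\omega_j\rho_j(x)_+^2 .\tag{2.1}$$

Here $\omega_j>0$, the $\rho_j$ are affine, all data are rational, and the first sum is strongly convex. The *size* of the instance is its total bit length. We write $x^*$ for the minimizer and $f^*=f(x^*)$. Such a function is LC¹ and satisfies both basic assumptions of [16, 18]:

**A1.** $c_1\|d\|^2\le f''_D(x;d)\le c_2\|d\|^2$ for some $c_2\ge c_1>0$.

**A2.** The level set $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded.

Here $f''_D(x;d)=\limsup_{t\downarrow0}(\nabla f(x+td)-\nabla f(x))^Td/t$. The model at $x$ is

$$\Phi_x(d)=f(x)+\nabla f(x)^Td+\tfrac12f''_D(x;d).$$

It is strongly convex and $C^1$. We call its unconstrained minimizer the *Newton step*.

The functions $\rho_j$, $j\in J_2$, are called *hinges*. In a step from $x$ to $x+d$, a hinge is *on* if $\rho_j(x)>0$ or $\rho_j(x)=0<\rho_j(x+d)$. Otherwise it is *off*. Direct calculation shows that $\Phi_x(d)$ and $\nabla\Phi_x(d)$ are the value and gradient at $x+d$ of $\frac12\sum\omega_j\rho_j^2$, summed over $J_1$ and the hinges that are on. In particular $\Phi_x\ge0$.

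**Algorithm NTR($M$):**

**Step 0.** Choose $\Delta_0\ge1$, $\beta_1>1>\beta_2>0$ and $0<\beta_3<\beta_4<1$. Put $k=0$.

**Step 1.** Stop if $\nabla f(x_k)=0$. Otherwise let $d_k$ minimize $\Phi_{x_k}$ over $\|d\|\le\Delta_k$.

**Step 2.** With $f_{l(k)}=\max_{0\le j\le\min(k,M)}f(x_{k-j})$, form

$$r_k=\frac{f_{l(k)}-f(x_k+d_k)}{f_{l(k)}-\Phi_{x_k}(d_k)}.$$

**Step 3.** If $r_k>\beta_2$, put $x_{k+1}=x_k+d_k$ and take any $\Delta_{k+1}\in[1,\beta_1]\Delta_k$. Otherwise put $x_{k+1}=x_k$ and take any $\Delta_{k+1}\in[\beta_3,\beta_4]\Delta_k$. Increase $k$ and return to Step 1.

The parameters $\beta_i$ are fixed. In statements about NTR we assume

$$10^n>\max\{1/(1-\beta_2),\ 64/\beta_3\}.\tag{2.2}$$

A step is then accepted under either of the following conditions:

$$f(x_k+d_k)\le10^{-n}f_{l(k)};\tag{2.3}$$

$$\text{no hinge that is off is positive at }x_k+d_k.\tag{2.4}$$

Indeed, (2.3) gives $r_k\ge1-10^{-n}$. Condition (2.4) gives $f(x_k+d_k)\le\Phi_{x_k}(d_k)$, so $r_k\ge1$. Note also that a Newton step ends at $x^*$ if every hinge has the same strict sign at both ends.

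Our lower bounds allow more general steps.

**Definition 2.1.** Let $\gamma\in(0,1]$. A step $d$ from $x$ is *$\gamma$-regular* if

$$-\nabla\Phi_x(d)^Td\ge\gamma\|\nabla\Phi_x(d)\|\,\|d\|.\tag{2.5}$$

A sequence is $\gamma$-regular if all its steps are. It has *memory $M$* if $f(x_{k+1})\le\max_{0\le j\le\min(k,M)}f(x_{k-j})$ for all $k$.

Null steps are 1-regular. So are all solutions of $\nabla\Phi_x(d)+\lambda d=0$ with $\lambda\ge0$, which include exact trust region steps and quadratically or cubically regularized Newton steps. The minimizer of $\Phi_x$ over any closed convex set lying between the balls of radii $\gamma\Delta$ and $\Delta$ about 0 is $\gamma$-regular, by its optimality condition. NTR($M$) generates a 1-regular sequence with memory $M$.

Steps shortened by a line search, and steps that achieve only a fraction of the optimal model decrease, need not satisfy (2.5). We make no claim about them.

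## 3. A Family of LC¹ Functions

Let $N\ge4$, and put

$$G=10^N,\quad \delta=G^{-1},\quad R=G^{4N},\quad \varepsilon=G^{-10N},\quad E=\varepsilon^{-2N},\quad K=\varepsilon^{-3N},\quad \mu=\frac1{4K},$$

$$w_i=\varepsilon^{N-i},\qquad W_i=\varepsilon^{-2(N-i)},\qquad s=\lceil (N+1)K^5/\gamma\rceil .$$

On $\mathbb R^{N+1}$ we use the coordinates $\xi_i=s^{N+1-i}x^{(i)}$, $0\le i\le N$. Variables of smaller index are called *faster*.

Each variable with $i\ge1$ is either a *slider* or a *flag*, and $\xi_N$ is a flag. A slider has an *input* $y_i$, which is an affine function of slower variables. Its coefficients, including the constant, are integers whose absolute values sum to at most $G$. All flags and some sliders have a *colour*. A coloured variable with $i<N$ has an *alarm*

$$\pi_i=\xi_i-1+\sum_h(G\varepsilon)^{2(h-i)-1}\xi_h,$$

where $h$ runs over the slower flags of the same colour. Define $f$ by

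$$2f=K^2\xi_0^2+\sum_{\text{sliders}}w_i\big[(\xi_i-y_i)^2+K(\xi_i)_+^2\big]+\sum_{\text{flags}}W_i\xi_i^2+\sum_{\text{alarms}}\varepsilon W_i(\pi_i)_+^2 .\tag{3.1}$$

The hinge $\xi_i$ of a slider is called its *stop*. A missing alarm counts as off. The ordinary squares in (3.1) form a nonsingular triangular system, so $f$ has the form (2.1).

Informally, a slider seeks the value $\min(y_i,0)$. A flag rests at 0, but the model pushes it upward when a faster alarm of its colour is on. The variable $\xi_0$ serves only to make $f(x_0)$ large.

To form a *standard point*, choose $\xi_0\in\{0,1\}$ and integer flag values in $[0,G]$. Then set the sliders, from slowest to fastest, to $\xi_i=y_i$ if $y_i\le0$ and to $\xi_i=y_i/(1+K)$ otherwise. The resulting instance has size polynomial in $N$ and $\log(1/\gamma)$.

Throughout this section, $\{x_t\}$ is a $\gamma$-regular sequence starting at a standard point, $\xi(t)$ is the coordinate vector of $x_t$, and $t\le K$. This range covers all our applications.

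**Lemma 3.1.** *There are vectors $z(t)$, depending only on $x_0,\dots,x_t$, with*

$$z(0)=\xi(0),\qquad \|z(t)\|_\infty\le R,\qquad \|z(t)-\xi(t)\|_\infty\le K^{-3},$$

*such that every step $z\to z^+$ obeys the following rules, where $y_i^+=y_i(z^+)$.*

**(R1)** *The stop of $i$ is positive if $z_i\ge\mu$ and negative if $z_i\le-\mu$. The alarm of $i$ is positive if $z_i\ge2$ and negative if $z_i\le1/2$.*

**(R2)** *The step has a level $\ell\in\{0,\dots,N+1\}$ and targets $T_i$, $i\le\min(\ell,N)$. We have $z_i^+=T_i$ for $i<\ell$ and $z_i^+=z_i$ for $i>\ell$. If $\ell\le N$, then $z_\ell^+$ lies between $z_\ell$ and $T_\ell$. Newton steps have level $N+1$. Also $|T_0|\le K^{-3}$.*

**(R3)** *Let $i\le\ell$ be a slider. If its stop is off, then $|T_i-y_i^+|\le\delta$. If its stop is on, then $|T_i|\le\delta$. In the latter case, $|(1+K)T_i-y_i^+|\le\delta$ when its alarm is off, and $T_i\ge\mu$ when its alarm is on.*

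**(R4)** *Let $i\le\ell$ be a flag. If no faster alarm of its colour is on, then $|T_i|\le\delta$. Otherwise, if $h_0$ is the fastest such alarm, then $T_i\in[\frac12,2]\,G^{2(i-h_0)-1}$. In particular $T_i\ge G/2$.*

**Proof.** Put $B_i=G^{4N-2i}$ for sliders and $B_i=G^{2i}$ for the other variables. If $\Lambda\ge1$ and $|\xi_h|\le\Lambda B_h$ for all $h>i$, then

$$|y_i(\xi)|\le\Lambda B_i/G.\tag{3.2}$$

We prove by induction that $|z_i(t)|\le B_i$ and $\|z(t)-\xi(t)\|_\infty\le tK^{-4}$. By (3.2), this holds at $t=0$. These bounds imply (R1), since $|\pi_i-\xi_i+1|\le4G\varepsilon R$. They also show that a slider whose alarm is on has its stop on.

*The level.* Consider a step $d$. Let $p=\xi^+-\xi$, and let $g$ be the model gradient at $\xi^+$ in the coordinates $\xi$. Take $\ell=N+1$ if $g=0$, and $\ell=0$ if $g\ne0=p$. Otherwise choose $\ell$ to maximize $-g_\ell p_\ell$.

In the last case, (2.5) gives $-g_\ell p_\ell\ge\gamma\|\nabla\Phi\|\|d\|/(N+1)$. Hence the $\ell$-th component of each of $\nabla\Phi$ and $d$ has modulus at least $\gamma/(N+1)$ times the norm of that vector. After rescaling,

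$$|p_i|\le K^{-5}|p_\ell|\quad(i>\ell),\qquad |g_i|\le K^{-5}|g_\ell|\quad(i<\ell).$$

Let $\Lambda=\max\{2,\max_i|\xi_i^+|/B_i\}$ and $X=\Lambda R$. From (3.1), $\|g\|_\infty\le K^3X$. Thus, in all cases,

$$g_\ell p_\ell\le0\ \ (\ell\le N),\qquad |p_i|\le2K^{-5}X\ \ (i>\ell),\qquad |g_i|\le K^{-2}X\ \ (i<\ell).\tag{3.3}$$

*The targets.* Let $S_i,A_i\in\{0,1\}$ indicate whether the stop and the alarm of $i$ are on. For a slider, put $\kappa_i=\varepsilon W_i/w_i\in[\varepsilon^{-2},\varepsilon K]$. We have $g_0=K^2\xi_0^+$. For sliders and flags respectively, differentiation gives

$$g_i/w_i=(1+S_iK+A_i\kappa_i)\xi_i^+-y_i(\xi^+)-A_i\kappa_i(1+\theta)+\theta,$$

$$g_i/W_i=\xi_i^+-\sum_hA_hG^{2(i-h)-1}(1-\xi_h^+)+\theta .$$

Here $h$ runs over the faster variables of the colour of $i$. Each $\theta$ denotes a possibly different number of modulus at most

$$\eta=\varepsilon G^{2N+2}X=\Lambda G^{2-4N}.$$

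To verify these formulas, use the identity $\varepsilon W_h(G\varepsilon)^{2(i-h)-1}=W_iG^{2(i-h)-1}$ and the bound $|\pi_h(\xi^+)-\xi_h^++1|\le2G\varepsilon X$. The squares of faster sliders contribute at most $4\varepsilon G^2X$ to the error, and a flag's own alarm contributes at most $3\varepsilon X$.

Put $T_i=\xi_i^+$ for $i<\ell$. If $\ell\le N$, put $T_\ell=\xi_\ell^+-g_\ell/C_\ell$, where $C_\ell$ is $K^2$, $w_\ell(1+S_\ell K+A_\ell\kappa_\ell)$ or $W_\ell$, according to the type of $\ell$. By (3.3), $\xi_\ell^+$ lies between $\xi_\ell$ and $T_\ell$, and $|T_0|\le K^{-4}X$. For sliders and flags $i\le\ell$ we obtain, now with $|\theta|\le2\eta$,

$$(1+S_iK+A_i\kappa_i)T_i=y_i(\xi^+)+A_i\kappa_i(1+\theta)+\theta,\tag{3.4}$$

$$T_i=\sum_hA_hG^{2(i-h)-1}(1-\xi_h^+)+\theta.\tag{3.5}$$

*Boundedness.* If $S_i=1$, then (3.4) gives $|T_i|\le\Lambda\varepsilon$. So every $h$ contributing to (3.5) satisfies $|\xi_h^+|\le\Lambda G^{2h}$, and that sum has modulus at most $2N\Lambda B_i/G$. Together with (3.2), this shows that all targets satisfy $|T_i|\le\Lambda B_i/4$. Therefore

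$$|\xi_i^+|\le\max\{\Lambda B_i/4,\ |\xi_i|+2K^{-5}X\}<\Lambda B_i$$

for every $i$. This forces $\Lambda=2$.

Define $z^+$ as in (R2), using for $z_\ell^+$ the same convex combination that gives $\xi_\ell^+$. Since $|p_i|\le K^{-4}$ for $i>\ell$, the induction hypothesis is preserved.

*The remaining rules.* Now $2\eta\le\delta/2$, so (R3) follows from (3.4). When the alarm is on, the right side of (3.4) is at least 1 and the coefficient of $T_i$ is at most $2K$.

The first part of (R4) is immediate from (3.5). For the second, use induction on $i$. We have $|\xi_{h_0}^+|\le\delta$. Every other contributing $h$ satisfies $|1-\xi_h^+|\le2G^{2(h-h_0)-1}$, so its term has modulus at most $2G^{2(i-h_0)-2}$. Thus $T_i/G^{2(i-h_0)-1}$ differs from 1 by at most $2\delta+2N/G<1/2$. ∎

From now on, variables and inputs are evaluated at $z(t)$, while $f$ is evaluated at $x_t$. Call a slider

- *sound* if $y_i\le-1$ implies $z_i\le-\mu$;
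- *settled* if either $y_i\le-1$ and $|z_i-y_i|\le\delta$, or $y_i\ge1$ and $|(1+K)z_i-y_i|\le\delta$.

A settled slider has $z_i\le\delta$. At time 0, every slider with $|y_i|\ge1$ is settled.

**Lemma 3.2.** *Every slider has the following properties.*

*(a) At all times $z_i\ge\min(y_i,0)-\delta$, and $y_i\ge1$ implies $z_i\ge\mu$.*

*(b) It is sound at time 0, and after every step of level above $i$ in which its alarm is off. Steps that leave $y_i$ unchanged preserve soundness. Hence uncoloured sliders are always sound.*

*(c) Suppose $y_i,y_i^+$ are both at least $1$ or both at most $-1$. Then the slider is settled after the step if it was settled before, or if it is uncoloured and the level is above $i$.*

**Proof.** The initial assertions follow from the definition of a standard point. In each remaining case, (R1) and (R3) show that the target satisfies the required inequalities for the input $y_i^+$. For (c), the state of the stop is determined by the definition of settled, or by (a) and (b). This suffices if $\ell>i$. If $\ell\le i$, the input is unchanged and the inequalities define an interval, so (R2) preserves them. ∎

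**Lemma 3.3.** *We have $f^*\le1/2$, and every step has norm at most 1. Moreover:*

*(a) If $z_i\ge2$ for some $i\ge1$, then $f-f^*\ge1$ and $\|\nabla f\|\ge1$. If this $i$ is a slider, then $f\ge\varepsilon^{-i}E$.*

*(b) Let $|z_0|\le K^{-3}$. If all sliders are settled, then $f\le E$. If $i\ge1$, all sliders slower than $i$ are settled, and $i$ is a flag or $z_i\le\delta$, then $f\le\varepsilon^{-i}E/G$. In particular, taking $i=N$ gives $f\le K/G$.*

**Proof.** At a standard point all alarms are negative, and the sliders contribute at most $N\varepsilon G^2R^2\le1/2$ to $f$. Taking $\xi_0$ and all flags to be zero gives $f^*\le1/2$.

At $x^*$, therefore, $\xi_0$ and the flags have modulus at most 1, and $|\xi_i-y_i|\le\varepsilon^{-N}$ for sliders. Back substitution gives $\|\xi^*\|_\infty\le K$. By the choice of $s$, both $\|x_t-x^*\|$ and all step lengths are at most 1. Convexity gives $\|\nabla f(x_t)\|\ge f(x_t)-f^*$. Part (a) follows from (3.1), because $W_i\ge1$ and $w_iK=\varepsilon^{-i}E$.

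For (b), there are at most $2N$ terms other than the stops and the term in $\xi_0$. Each has weight at most $\varepsilon^2E$ and residual at most $4GR$, so together they contribute at most $\varepsilon E$. The term in $\xi_0$ and the stops of settled sliders contribute at most 1 each. The stops faster than $i$ contribute at most $4R^2\varepsilon^{1-i}E$, and that of $i$ at most $\delta^2\varepsilon^{-i}E$. Adding these bounds proves (b). ∎

A *pair with input $Y$* consists of two consecutive sliders $u,v$, with $u$ faster, whose inputs are $Y$ and $-Y-2$. Its *output* is $m=Y-2u$, which is meant to equal $|Y|$. The pair is *guarded* if it is coloured, is immediately followed by two flags $a,b$ of its colour, and $Y$ depends only on variables slower than $b$.

**Lemma 3.4.** *If $Y\ge2$ at one time and $Y\le-2$ at another, then $m\le2$ at some time in the closed interval between them.*

**Proof.** Suppose $m>2$ throughout. Lemma 3.2(a) gives $m\le|Y|+2\delta$, so $|Y|>1$ throughout. Consider a step in which $Y$ changes sign. In this step $u$ moves to its target.

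*Case (a): $Y<-1$ and $Y^+>1$.* Then $u=(Y-m)/2<-1$, so its stop is off. Hence $m^+\le-Y^++2\delta<2$.

*Case (b): $Y>1$ and $Y^+<-1$.* The stop is on by Lemma 3.2(a). Hence $m^+\le Y^++2\delta<2$.

Both cases are contradictions. ∎

**Lemma 3.5.** *Consider an uncoloured pair at a time when $u,v<2$, or a guarded pair at a time when $u,v,b<2$. Then*

$$u\le\min(Y,0)+7,\qquad\text{and hence}\qquad m\ge|Y|-14.$$

**Proof.** It suffices to prove that, at the given time,

$$Y\le-5\ \Longrightarrow\ u\le Y+\delta\ \text{ or }\ v\ge2.\tag{3.6}$$

At time 0, (3.6) holds and both sliders are sound.

Consider a step that starts with both sliders sound. We claim that it establishes (3.6) if its level is at least the index of $v$, and preserves (3.6) otherwise. Let $Y^+\le-5$. If $Y\le-1$, the stop of $u$ is off and its target is at most $Y^++\delta$. This gives both assertions, since in the second $v$ and $Y$ do not move. If $Y>-1$, then $Y$ has changed, so $v$ moves to its target. Its input was below $-1$, so its stop is off and $v^+\ge3-\delta$. The claim follows.

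Call a step *rash* if it changes $Y$ while the alarm of $u$ or $v$ is on. All other steps preserve soundness, by Lemma 3.2(b). So we are done if no rash step has occurred.

Otherwise the pair is guarded, and $a,b\ge G/2$ just after the last rash step, by (R4). Since $b<2$ now, some later step lowered $b$ with no faster alarm of its colour on. That step started with $a<2$. Hence a step strictly between the two lowered $a$, with the alarms of $u,v$ off. This intermediate step made both sliders sound. The step lowering $b$ then established (3.6), and all subsequent steps preserved it. ∎

## 4. The Exponential Gain from Memory

A *delay line* consists of the $M+1$ slowest variables $a_0,\dots,a_M$, in increasing order of index. They are flags with a colour of their own, and each starts at $G$. Let the step from time $t_0$ be the first one of positive level. By (R1), (R4) and induction on $h$,

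$$a_h\ge G/2\qquad\text{for }t\le t_0+h.\tag{4.1}$$

Along the sequence of Newton steps we have $t_0=0$, and the same rules give

$$|a_h|\le\delta\qquad\text{for }t>h.\tag{4.2}$$

**Theorem 4.1.** *Let $M,n\ge1$ and $\gamma\in(0,1]$. There is an instance in dimension $2n+M+2$, of size polynomial in $n$, $M$ and $\log(1/\gamma)$, with the following properties.*

*(i) Every $\gamma$-regular sequence from $x_0$ with memory $M-1$ satisfies*

$$f(x_k)-f^*\ge1\quad\text{and}\quad\|\nabla f(x_k)\|\ge1\qquad\text{for all }k<2^n.\tag{4.3}$$

*(ii) Under (2.2), every run of NTR($M'$) with $M'\ge M$ reaches $x^*$ in $n+M+1$ iterations.*

**Proof.** Take uncoloured pairs $u_j,v_j$ with indices $2j-1,2j$, for $1\le j\le n$, followed by a delay line. Thus $N=2n+M+1$. Define the inputs by

$$Y_n=a_M-200,\qquad Y_{j-1}=200-4m_j,\qquad m_j=Y_j-2u_j.$$

The quantity $Y_0$ is used only in the proof. The coefficient sums of the inputs are at most $273\cdot4^{n-1}\le G$. Start with $\xi_0=1$, so that $f(x_0)\ge K^2/2$. Observe that

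$$u_j\text{ settled and }|Y_j|\ge100\ \Longrightarrow\ Y_{j-1}\le-100.\tag{4.4}$$

*Proof of (i).* Up to time $t_0$ only $z_0$ moves, so we may assume $t_0<2^n$. By (4.1), $Y_n\ge100$ up to time $t_0+M$. Apply Lemma 3.2(c) and (4.4) at each step, from $j=n$ downward. This shows that all sliders remain settled up to that time.

After time $t_0$ we have $|z_0|\le K^{-3}$. Lemma 3.3(b) gives $f\le E$ at the $M$ consecutive times $t_0+1,\dots,t_0+M$. Since the memory is $M-1$, we have $f\le E$ at all later times. By Lemma 3.3(a), all sliders are therefore always below 2.

Call a passage of $Y_j$ between $[100,\infty)$ and $(-\infty,-100]$, in either direction, a *swing*. At both ends of a swing, Lemma 3.5 gives $m_j\ge86$, so $Y_{j-1}\le-100$. At some time in between, Lemma 3.4 gives $m_j\le2$, so $Y_{j-1}\ge100$. Each swing of $Y_j$ thus contains two successive swings of $Y_{j-1}$. By induction it takes at least $2^j$ steps.

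It follows that $Y_n>-100$, that is, $a_M>100$, for all $t<2^n$. Lemma 3.3(a) gives (4.3).

*Proof of (ii).* First consider the sequence of Newton steps. Put $\tau_j=M+1+n-j$. We show, for $j=n,\dots,0$, that

$$Y_j\ge100\ \text{ at time }\tau_j-1,\qquad Y_i\le-100\ \text{ for all }i\ge j\text{ at time }\tau_j.\tag{4.5}$$

For $j=n$, this follows from (4.1) and (4.2). Suppose it holds for some $j\ge1$. In the step leading to $\tau_j$, the stop of $u_j$ is on and that of $v_j$ is off, by Lemma 3.2. At time $\tau_j$ we therefore have

$$|u_j|\le\delta,\qquad v_j\ge97,\qquad m_j\le-99,\qquad Y_{j-1}\ge100.$$

In the next step $Y_n$ remains at most $-100$. Lemma 3.2(c) and (4.4), applied downward, show that pairs $n,\dots,j$ are settled at time $\tau_j+1$. They also give $Y_i\le-100$ for all $i\ge j-1$ at that time. This proves (4.5). By Lemma 3.3,

$$f(x_{\tau_j+1})\le\varepsilon^{-2j}E/G\le f(x_{\tau_j})/G\qquad(1\le j\le n).\tag{4.6}$$

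At both times $\tau_1$ and $\tau_0$, all of $Y_1,\dots,Y_n$ are at most $-100$ and all flags are at most $\delta$. Every hinge thus has the same strict sign at these two times. Hence $x_{n+M+1}=x^*$.

It remains to check that NTR($M'$) takes these steps. Their norms are at most $1\le\Delta_0$, and acceptance never reduces the radius. For $k\le M$, we have $f_{l(k)}\ge f(x_0)\ge K^2/2$, while $f(x_{k+1})\le K/G$. For $k>M$, inequality (4.6) applies. In both cases (2.3) holds, so every step is accepted. ∎

The case $M=1$ separates NTR(1) from all monotone methods that take $\gamma$-regular steps. There is a further separation beyond all finite memories.

**Corollary 4.2.** *For $n\ge1$ and $\gamma\in(0,1]$, there is an instance of size polynomial in $n$ and $\log(1/\gamma)$ that is solved by $n+2$ Newton steps, while every $\gamma$-regular sequence from $x_0$ that stays in $L(x_0)$ satisfies (4.3).*

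**Proof.** Use the preceding function with $M=1$, but start with $\xi_0=0$. Then $f(x_0)\le E$, so the argument about swings applies to every sequence in $L(x_0)$. The analysis of the Newton steps is unchanged. ∎

## 5. The Limits of the Nonmonotone Technique

The lower bounds of Section 4 depend on the rejection of large function values. We now use alarms to remove that dependence.

A *counter* consists of $n$ stages and a slower flag $c_*$, all of one colour. Stage $j$ occupies the indices $9j-8,\dots,9j$, in the order

$$u'_j,\ v'_j,\ a'_j,\ b'_j,\quad c_j,\quad u_j,\ v_j,\ a''_j,\ b''_j .$$

The first four variables form a guarded pair with input $Y'_j$. The variable $c_j$ is a flag. The last four form a guarded pair with input $Y_j$ and output $m_j=Y_j-2u_j$. Put

$$Y_n=c_*-200,\qquad Y'_j=c_j+m_j-100,\qquad Y_{j-1}=4(c_j-u'_j)-200.\tag{5.1}$$

The coefficient sums are below $G$. The primed pair computes a maximum, through the identity

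$$c_j-\min(Y'_j,0)=\max\{c_j,\ 100-m_j\}.\tag{5.2}$$

Call a time *$j$-calm* if all variables of stages $1,\dots,j$ are below 2.

**Lemma 5.1.** *Let (3.1) contain a counter, and consider a $\gamma$-regular sequence from a standard point. Let $t_1<t_2\le K$ be $j$-calm times, with $Y_j\ge100$ at one and $Y_j\le-100$ at the other. Then $t_2-t_1\ge2^j$.*

**Proof.** The case $j=0$ is trivial. Let $j\ge1$. At $t_1$ and $t_2$, we have $c_j<2$, and $m_j\ge86$ by Lemma 3.5. Lemma 3.2(a) and (5.2) give $c_j-u'_j\le15$. So $Y_{j-1}\le-100$ at both times.

We seek a time $t_*\in(t_1,t_2)$ at which

$$\max\{c_j,\ 100-m_j\}\ge98,\quad\text{and all counter variables faster than }c_j\text{ are below }2.\tag{5.3}$$

By Lemma 3.4, there is a last time $t\in(t_1,t_2)$ with $m_j\le2$. The step from $t$ changes $m_j$, so its level exceeds the index of $c_j$.

*Case (a): no counter alarm faster than $c_j$ is on in this step.* Then $t_*=t$ satisfies (5.3), by (R1).

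*Case (b): some such alarm is on.* Then $c_j\ge G/2$ at time $t+1$, by (R4). Let $t_*$ be the last time before $t_2$ with $c_j\ge100$. In the step from $t_*$, the target of $c_j$ is below 100. By (R4), no faster counter alarm is on in that step. So (5.3) holds again.

At $t_*$, Lemma 3.5 applies to the primed pair. With (5.2), it gives $c_j-u'_j\ge91$, so $Y_{j-1}\ge100$. The times $t_1,t_*,t_2$ are all $(j-1)$-calm. Two applications of the induction hypothesis finish the proof. ∎

**Theorem 5.2.** *Let $n\ge1$ and $\gamma\in(0,1]$. There is an instance in dimension $9n+2$, of size polynomial in $n$ and $\log(1/\gamma)$, on which every $\gamma$-regular sequence from $x_0$ satisfies*

$$f(x_k)-f^*\ge\tfrac1{10}\big(f(x_0)-f^*\big)\quad\text{and}\quad\|\nabla f(x_k)\|\ge1\qquad\text{for all }k<2^n.$$

*No condition is imposed on the function values along the sequence.*

**Proof.** Take a counter with $c_*=\xi_N$, where $N=9n+1$. Start with $c_*=300$, and with $\xi_0$ and all other flags zero. Then $f(x_0)\le45001$, and time 0 is $n$-calm with $Y_n=100$.

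Let $k<2^n$. If $k$ is $n$-calm, Lemma 5.1 gives $c_*>100$, so $f(x_k)\ge4999$. Otherwise $z_i\ge2$ for some $1\le i<N$, so $f(x_k)\ge\varepsilon^{-2}$. Since $0\le f^*\le1/2$, the first inequality follows. The second follows from Lemma 3.3(a). ∎

The theorem also covers methods that try many radii in parallel or return to earlier points. Every point they produce in $k$ rounds of $\gamma$-regular steps is the end of a $\gamma$-regular sequence of at most $k$ steps.

Finally, we attach a counter to a trial step that only a long memory accepts.

**Theorem 5.3.** *Let $M\ge1$, and let $n$ satisfy (2.2). There is an instance in dimension $9n+M+5$, of size polynomial in $n$ and $M$, with the following properties.*

*(i) Every run of NTR($M'$) with $M'\ge M$ satisfies (4.3).*

*(ii) Every run of NTR($M'$) with $M'<M$ reaches $x^*$ in $O((n+M)^3+\log\Delta_0)$ iterations. The constant depends only on the parameters $\beta_i$.*

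**Proof.** Take $\gamma=1$. After $\xi_0$, place in increasing order of index:

- the $n$ stages of a counter;
- a slider $q$ of the counter's colour;
- an uncoloured slider $e$;
- the flag $c_*$;
- a delay line $a_0,\dots,a_M$.

Write $a=a_M$, and put

$$y_e=a-G/4,\qquad y_q=e-y_e-G/8.$$

Start with $\xi_0=1$ and all counter flags zero.

As long as the alarm of $q$ has not been on, the counter is *quiet*. By this we mean that its flags have modulus at most $\delta$, its sliders are settled, $|Y_j+200|\le1$, and $|Y'_j-100|\le1$. This follows from (R4), (5.1) and Lemma 3.2(c), applied downward at each step. The hinges belonging to the variables of a quiet counter have fixed strict signs.

Along the first $M$ Newton steps, (4.1) gives $a\ge G/2$. So $e$ and $q$ stay settled, with $y_e\ge1$ and $y_q\le-1$. The only sign changes are delay alarms becoming negative. By (2.4), these steps are accepted for every memory. We have $f\le E$ at times $1,\dots,M$. At time $M$, (R4) gives $a\le2G$.

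*Proof of (i).* The next Newton step gives $|a|,|e|\le\delta$ and $q\ge G/8-3\delta\ge2$. It is accepted by (2.3), because $f(x_0)$ is still stored.

In the following Newton step the alarm of $q$ is on. Afterwards $c_*\ge G/2$, $|q|\le\delta$, and $e$ is settled. Lemma 3.3, applied with the index of $q$, gives $f(x_{M+2})\le f(x_{M+1})/G$. So this step is accepted too.

Consider the first later step that takes $c_*$ below 300. By (R4), it starts at an $n$-calm time with $Y_n\ge100$. Time 0 is $n$-calm with $Y_n=-200$. By Lemma 5.1, this step cannot start before time $2^n$. At every earlier time, one of $a,q,c_*$ is therefore at least 2. Lemma 3.3(a) gives (4.3).

*Proof of (ii).* Since $M'<M$, all iterates after $x_0$ satisfy $f\le E$. This forces $q\le1/2$, so the alarm of $q$ is never on. We apply Lemma 3.1 to the accepted iterates followed by the current trial point. The counter is quiet at all these points. From time $M$ on, all delay alarms are negative and the target of $a$ lies in $[-\delta,\delta]$. Only the hinges of $e$ and $q$ can change sign.

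Put $D_k=s\Delta_k$, and suppose $k\ge M$ and $D_k\ge4$. The components of $d_k$ other than the last have total norm at most $4NR/s^2\le\delta/s$. There are thus two possibilities.

- The step is a Newton step. Then $|a^+|\le\delta$ and $|a^+-a|\le D_k+\delta$.
- The step lies on the trust region boundary and lowers $a$ by an amount within $2\delta$ of $D_k$.

In both, the level is at least $N$, so $e$ and $q$ move to their targets.

*Case (a): the stop of $e$ is off.* Lemma 3.2(a) gives $y_e<1$. Hence $y_e^+\le-1$ and $e^+\le y_e^++\delta$, so $y_q^+\le-1$.

*Case (b): the stop of $e$ is on and $D_k\le G/16$.* Soundness gives $y_e>-1$. Hence $y_e^+\ge-2-G/16$. Since $e^+\le\delta$, we again have $y_q^+\le-1$.

In both cases $q^+\le-\mu$ by Lemma 3.2(b), and the step is accepted by (2.4). A rejection therefore requires $D_k>G/16$. By induction and (2.2),

$$D_k\ge\beta_3G/16\ge4\qquad\text{for all }k.$$

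Each accepted step that is not a Newton step lowers $a$ by at least $\beta_3G/32$. There are at most $65/\beta_3$ such steps.

After the first Newton step accepted with $k\ge M$, we have $|a|\le\delta$. All further steps are then Newton steps and fall under Case (a). After one of them, the stops of $e$ and $q$ are negative. The next preserves all signs and ends at $x^*$.

Thus at most $M+65/\beta_3+3$ steps are accepted. Each multiplies the radius by at most $\beta_1$, while each rejection multiplies it by at most $\beta_4$. Since $\Delta_k\ge4/s$ and $\log s=O(N^3)$, the number of rejections is $O(N^3+\log\Delta_0)$. ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry*, 2 (2018), 140-178.

[2] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos, C. Sirotenko, LeAP-SSN: A semismooth Newton method with global convergence rates, arXiv:2508.16468 (2025).

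[3] E. Bach, Y. Disser, S. Huiberts, N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648 (2025).

[4] C. Cartis, Ph.R. Sampaio, Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization*, 64 (2015), 1349-1361.

[5] N.Y. Deng, Y. Xiao, F.J. Zhou, Nonmonotonic trust region algorithm, *Journal of Optimization Theory and Applications*, 76 (1993), 259-285.

[6] Y. Disser, N. Mosis, An unconditional lower bound for the active-set method on the hypercube, arXiv:2502.18019 (2025).

[7] J. Fearnley, Exponential lower bounds for policy iteration, In: *Proceedings of ICALP* (2010), 551-562.

[8] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817 (2009).

[9] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072 (2019).

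[10] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM Journal on Numerical Analysis*, 23 (1986), 707-716.

[11] V. Klee, G.J. Minty, How good is the simplex algorithm?, In: *Inequalities III*, Academic Press, New York (1972), 159-175.

[12] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Mathematics Doklady*, 20 (1979), 1108-1111.

[13] O.L. Mangasarian, A finite Newton method for classification, *Optimization Methods and Software*, 17 (2002), 913-929.

[14] E.R. Panier, A.L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search I, *SIAM Journal on Numerical Analysis*, 28 (1991), 1183-1195.

[15] J. Sun, On piecewise quadratic Newton and trust region problems, *Mathematical Programming*, 76 (1997), 451-467.

[16] W. Sun, R.J.B. de Sampaio, J. Yuan, Two algorithms for LC¹ unconstrained optimization, *Journal of Computational Mathematics*, 18 (2000), 621-632.

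[17] M. Telgarsky, Benefits of depth in neural networks, In: *Proceedings of COLT* (2016), 1517-1539.

[18] H. Zhou, C. Xu, Paper on a nonmonotone trust region algorithm for unconstrained LC¹ optimization (the source paper for this work).
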